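# A Convex Volume Approximation for Smoothed Mixed-Integer Recourse Models with Expensive Continuous Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convex approximations of mixed-integer recourse functions owe their accuracy to a widely dispersed right-hand side. We ask whether a generic recourse matrix can play that role instead. We approximate the second-stage value by the level at which the sublevel set of the LP-relaxation has volume one. The resulting function is convex.

We prove a uniform relative error bound for large models with $n$ general integer variables of comparable positive cost, $m\asymp n$ rows, and complete continuous recourse at a polynomially large price $M$. The recourse matrix is a small Gaussian perturbation of a bounded matrix whose columns positively span in a robust sense. With high probability the bound holds for all first-stage decisions and all densities with finite first moment at once.

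For normal right-hand sides with covariance $\sigma^2I$, the error vanishes if $\sigma\gg M^{m/n-1}$, a level that itself tends to zero. If $\sigma\ll M^{m/n-1}$, no convex function is within a constant factor of the recourse function. In some of these models the relative error of the shifted LP-relaxation tends to one while ours tends to zero.

**Key words.** stochastic programming, mixed-integer recourse, convex approximation, smoothed analysis

**AMS subject classifications.** 90C15, 90C11, 52C07

## 1. Introduction

We study two-stage models in which a first-stage decision fixes a tender $z\in\mathbb R^m$ and incurs the expected recourse cost
$$Q(z):=\mathbb E_\omega[v(\omega-z)],$$
where
$$v(s):=\min\{qy+\varphi(s-Wy):y\in\mathbb Z^n_+\},\qquad s\in\mathbb R^m. \tag{1.1}$$
The matrix $W$ contains the columns of the integer variables, and $\varphi(u):=\min\{q^cy^c:W^cy^c=u,\ y^c\ge0\}$ is the cost of the continuous ones. We write $v_{LP}$ for the LP-relaxation of $v$. The random vector $\omega$ has a finite first moment and a density $f$.

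The function $Q$ is in general not convex. Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [16] approximate it using the relaxations of Gomory [10]. Let $B$ be a dual feasible basis with dual solution $\lambda_B$. Dropping the sign constraints on the basic variables gives a lower bound $\lambda_Bs+\psi_B(s)\le v(s)$, where $\psi_B$ is periodic with respect to $B\mathbb Z^m$. With $\Gamma_B$ the mean of $\psi_B$, their *shifted LP-relaxation* is $\hat v(s):=\max_B\{\lambda_Bs+\Gamma_B\}$. For integer recourse matrices they prove that $\hat Q(z):=\mathbb E[\hat v(\omega-z)]$ differs from $Q(z)$ by at most a model-dependent constant times
$$\theta(f):=\sum_{i=1}^m\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot|\omega_{-i})\big],$$
where $|\Delta|$ denotes total variation.

Later work gives approximations that are easier to compute [18], treats random costs [17], and bounds general residuals by the variation of the density [12]. In the total variation bounds of [16, 17, 18] the periodic terms cancel because $\omega$ is spread over many periods. Near the boundaries of the basis cones, [16] uses only that $v-\hat v$ is bounded.

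What does $Q$ look like for a *typical* recourse matrix when $\omega$ is spread over much less than one period? We show that in a broad class of large models it is still nearly convex, and we identify the convex function. Let $\tilde v(s)$ be the level at which the sublevel set of the LP-relaxation has volume one, and let $\tilde Q(z):=\mathbb E[\tilde v(\omega-z)]$. Under (A1)–(A3) below, with high probability over $W$,
$$|Q(z)-\tilde Q(z)|\le C\Big(n^{-\gamma}+\big(M^{m/n-1}\,\theta(f)/m\big)^{1/3}\Big)\tilde Q(z)\qquad\text{for all }z\text{ and }f. \tag{1.2}$$
No determinants and no count of bases appear. The *average* total variation $\theta(f)/m$ is multiplied by a factor that tends to zero, and the resulting noise threshold has the correct order. In (1.2), $\tilde Q$ cannot be replaced by $\hat Q$ or by the approximations of [18].

Estimating a number of lattice points by a volume is the classical Gaussian heuristic. Rogers [15] and Ordentlich, Regev, and Weiss [14] prove covering versions of it for a fixed body and a suitable or random lattice. In (1.1) the lattice is fixed, the bodies depend on the random matrix, and a continuum of bodies must be handled at once. Related counting results are in [3], and volume-type bounds for knapsack gaps in [1].

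For random binary programs with few rows, upper bounds on the integrality gap are known [4, 8]; see [7] for a two-stage version. Integer feasibility of random polytopes is studied in [6], and a sharp threshold for symmetric ones is found in [2]. We know of no earlier result that determines the value function of a smoothed integer program with $m\asymp n$ to first order.

Section 2 introduces $\tilde v$. Section 3 bounds the number of near-optimal solutions by a volume. Section 4 deduces an upper bound on $v(s)$ for every $s$. Section 5 proves (1.2) and its converse and gives examples, and section 6 discusses limitations.

Fix $\kappa\ge2$ and put $\gamma:=1/(400\kappa^4)$. Unmarked norms are Euclidean or operator norms. From section 3 on we assume the following.

**(A1)** $m\ge n/\kappa$, $\ 1\le q_j\le\kappa$, and $M\|u\|_1\le\varphi(u)\le\kappa M\|u\|_1$, where $n^{1/\kappa}\le M\le n^\kappa$.

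**(A2)** $W=A+\tau G$, where $\|A\|\le\kappa$, the entries of $G$ are independent $N(0,1/n)$, and $n^{-\gamma}\le\tau\le1/(6\kappa)$.

**(A3)** Every $b\in\mathbb R^m$ equals $Ax$ for some $x\ge0$ with $\|x\|\le\kappa\|b\|$ and $x_j=0$ for all $j>(1-1/\kappa)n$.

The matrix $W$ is drawn once and is then known, so the model has fixed recourse. The positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line. We assume $n\ge n_0(\kappa)$. *With high probability* means with probability at least $1-e^{-cn}$.

## 2. The volume approximation

In this section we need only $q>0$ and $0\le\varphi<\infty$. The function $\varphi$ is then sublinear and continuous.

### 2.1. The approximating value function $\tilde v$

**Definition 2.1.** For $s\in\mathbb R^m$ and $t\in\mathbb R$, let
$$K(s,t):=\{x\in\mathbb R^n_+:qx+\varphi(s-Wx)\le t\}.$$
Let $V(s,t)$ be its volume and $N(s,t)$ its number of integer points. The *volume approximation* of $v$ is
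$$\tilde v(s):=\min\{t:V(s,t)\ge1\}.$$
We write $\rho:=\tilde v(0)$.

The sets $K(s,t)$ are compact and convex, and $V(s,\cdot)$ is right-continuous. Note that $v(s)=\min\{t:N(s,t)\ge1\}$.

**Lemma 2.2.** *The function $\tilde v$ is convex, $v_{LP}\le\tilde v\le v_{LP}+\rho$, and $\tilde v(s+b)\le\tilde v(s)+v_{LP}(b)$. Moreover, for $h\ge0$,*
$$V(s,t+h)^{1/n}\ge V(s,t)^{1/n}+h/\rho\qquad\text{if }t\ge v_{LP}(s), \tag{2.1}$$
$$V(s,t+h)\le\Big(1+\frac h{t-v_{LP}(s)}\Big)^nV(s,t)\qquad\text{if }t>v_{LP}(s). \tag{2.2}$$

*Proof.* Sublinearity gives $K(\alpha s,\alpha t)=\alpha K(s,t)$ for $\alpha>0$, and
$$K(s,t)+K(s',t')\subset K(s+s',t+t'). \tag{2.3}$$
In particular $V(0,h)=(h/\rho)^n$.

The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/n}$ is superadditive on nonempty compact sets. With (2.3) it gives the convexity of $\tilde v$. Taking $s'=0$ gives (2.1), and hence $\tilde v\le v_{LP}+\rho$. The bound $v_{LP}\le\tilde v$ is clear.

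By (2.3), $K(s+b,t+v_{LP}(b))$ contains a translate of $K(s,t)$. This proves the bound on $\tilde v(s+b)$.

Finally, the homothety with ratio $(t-v_{LP}(s))/(t+h-v_{LP}(s))$ about an LP optimum maps $K(s,t+h)$ into $K(s,t)$. This proves (2.2). ∎

**Example 2.3.** Let $B$ be a dual feasible basis of integer columns. Suppose that $\bar q_j:=q_j-\lambda_BW_j>0$ for $j\notin B$ and that $\varphi(u)>\lambda_Bu$ for $u\ne0$. If all components of $B^{-1}s$ are large, then $x_B\ge0$ is inactive. Replacing the coordinates $x_B$ by $u=s-Wx$ gives
$$\tilde v(s)=\lambda_Bs+\bigg(\frac{n!\,|\det B|\prod_{j\notin B}\bar q_j}{\int e^{\lambda_Bu-\varphi(u)}\,du}\bigg)^{1/n}.$$
Far inside such a cone, $\tilde v$ is therefore also a shift of the LP-relaxation, with a closed-form constant in place of $\Gamma_B$.

### 2.2. A lower bound for every recourse matrix

For $U\in[0,1)^n$ we have
$$\#\big(K(s,t)\cap(\mathbb Z^n+U)\big)=N(s-WU,\,t-qU). \tag{2.4}$$
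Translation by $x\ge0$ shows that
$$V(s-Wx,\,t-qx)\le V(s,t). \tag{2.5}$$

**Proposition 2.4.** *If $U$ is uniform on $[0,1)^n$, then for every $s$,*
$$\mathbb E[v(s-WU)+qU]\ge\tilde v(s)-\rho/(n+1).$$

*Proof.* The count in (2.4) has mean $V(s,t)$, so $\mathbb P\{v(s-WU)+qU\le t\}\le V(s,t)$. For $h>0$, (2.1) gives $V(s,\tilde v(s)-h)\le\max\{0,1-h/\rho\}^n$. Integrate over $h$. ∎

## 3. Counting near-optimal solutions

We show that $N$ exceeds $V$ by at most a subexponential factor, uniformly in $s$, after a small increase of the level. Put
$$R:=M^{m/n},\qquad\varepsilon:=n^{-\gamma},\qquad\eta:=\varepsilon^{12\kappa}.$$
Assumption (A3) forces $m\le(1-1/\kappa)n$, so
$$\min\{R,\ M/R\}\ge n^{1/\kappa^2}\ge\eta^{-30\kappa}. \tag{3.1}$$

We will also need the model with a few columns removed. Let $n-\lceil\varepsilon^2n\rceil\le p\le n$. Then $p-m\ge n/(2\kappa)$ and $1\le R^{n-p}\le e^n$.

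We call an $m\times p$ matrix *regular* if it is within distance $3/(4\kappa)$ of the first $p$ columns of $A$. With $q_1,\dots,q_p$ and $\varphi$, such a matrix defines a model to which section 2 applies in dimension $p$. The standard bound $\mathbb P\{\|G\|>3\}\le e^{-n/2}$ shows that the first $p$ columns of $W$ form a regular matrix with high probability.

We use three elementary facts:

- The unit ball of $\mathbb R^m$ has volume $\beta$ with $(c/\sqrt n)^m\le\beta\le(C/\sqrt n)^m$.
- A ball of radius $L\sqrt n$ in $\mathbb R^p$ contains at most $(C\max\{L,1\})^p$ integer points.
- A subset of a $k$-dimensional ball of radius $r_1$ has an $r$-net of at most $(3r_1/r)^k$ of its points, for $r\le r_1$.

### 3.1. Volume estimates

In this subsection $W$ is any regular matrix. Define
$$Y(s,t,r):=\{(x,u)\in\mathbb R^p_+\times\mathbb R^m:qx+\varphi(u)\le t,\ \|Wx+u-s\|\le r\}.$$

**Lemma 3.1.** *For a regular matrix the following hold.*

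(i) *Every $b$ equals $Wx$ for some $x\ge0$ with $\|x\|\le4\kappa\|b\|$. Hence $v_{LP}(b)\le C\sqrt n\|b\|$, and $\tilde v$ is $C\sqrt n$-Lipschitz.*

(ii) $\beta r^mV(s,t-C\sqrt n\,r)\le\operatorname{vol}Y(s,t,r)\le\beta r^mV(s,t+C\sqrt n\,r)$.

(iii) *$\tilde v(s)\ge cnR$ for all $s$, and $\rho\le CnR$.*

*Proof.* (i) The vector $x$ in (A3) satisfies $\|b-Wx\|\le\frac34\|b\|$. Repeat on the residual and sum the geometric series. The Lipschitz bound follows from Lemma 2.2.

(ii) Substituting $b=Wx+u-s$ gives $\operatorname{vol}Y(s,t,r)=\int_{\|b\|\le r}V(s+b,t)\,db$. Apply (2.3) and (i).

(iii) Take $r=t/\sqrt n$ in (ii), and drop the norm constraint from $Y$. This gives
$$\beta r^mV(s,t)\le\frac{(Ct)^p}{p!}\cdot\frac{(Ct/M)^m}{m!}.$$
Since $M^m=R^n\ge R^p$, we get $V(s,t)\le(Ct/(nR))^p$, so $\tilde v(s)\ge cnR$.

Conversely, $[0,a]^p\times[0,a/M]^m\subset Y(0,Can,Ca\sqrt n)$. By (ii), $V(0,Can)\ge C^{-n}(a/R)^p$. This is at least one when $a$ is a large constant times $R$. ∎

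Next we compare nearby matrices, which we indicate by a subscript. Put $D:=R/\eta^3$ and $\xi:=\eta^8$.

**Lemma 3.2.** *Let $W^1,W^2$ be regular, with $\|W^1-W^2\|\le6\xi$, and let $\|s_1-s_2\|\le\xi D\sqrt n\log n$. Then*
$$\operatorname{vol}\big(K_{W^1}(s_1,t)\cap[0,2D]^p\big)\le e^{\eta^2n}\,V_{W^2}(s_2,\,t+C\eta^2nR).$$

*Proof.* Let $S$ be the set on the left. Put $r:=\eta^2R\sqrt n$ and $t':=t+C\sqrt n\,r$. For $\|b\|\le r$, Lemma 3.1(i) gives a translate of $S$ inside $K_{W^1}(s_1+b,t')\cap\{\|x\|\le3D\sqrt n\}$. Hence the part of $Y_{W^1}(s_1,t',r)$ with $\|x\|\le3D\sqrt n$ has volume at least $\beta r^m\operatorname{vol}S$.

That part lies in $Y_{W^2}(s_2,t',r')$, where
$$r':=r+\xi D\sqrt n\,(18+\log n)\le(1+\eta^2)r.$$
Apply the upper bound in Lemma 3.1(ii). ∎

### 3.2. The counting bound

Let $\bar W$ consist of the first $p$ columns of the random matrix $W$. We write $\bar K,\bar V,\bar N,\bar\rho$ for its objects and $\bar v$ for its volume approximation.

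**Proposition 3.3.** *Fix $p$. With high probability, for all $s\in\mathbb R^m$ and $t\le nR/\eta$,*
$$\bar N(s,t)\le e^{\eta n}\max\{1,\bar V(s,t+\eta nR)\}.$$

*Proof.* We omit the bars. Write $W=W^0+\xi G^1$, where $W^0=A+\sqrt{\tau^2-\xi^2}\,G^0$ and $G^0,G^1$ are independent copies of $G$. Condition on $G^0$ with $\|G^0\|\le3$. Then every matrix within $3\xi$ of $W^0$ is regular.

Fix $s$ and $0\le t\le2nR/\eta$. Put $Z_D:=\mathbb Z^p\cap[0,D]^p$ and $k:=\lceil\eta^2n\rceil$, and let
$$\Lambda:=\max\Big\{1,\ \inf_{\|W^2-W^0\|\le3\xi}V_{W^2}(s,t+\eta nR/2)\Big\}.$$
This number does not depend on $G^1$.

*Step 1: a conditional first moment.* Let $P$ be the orthogonal projection onto a subspace $H$ of dimension less than $k$. We claim that, whenever $\|G^1P\|\le3$,
$$\sum_{y\in Z_D}\mathbb P\{y\in K(s,t)\mid G^1P\}\le e^{C\eta^2n\log n}\Lambda. \tag{3.2}$$

Let $d(y):=\operatorname{dist}(y,H)/\sqrt n\le D$ and $W^1:=W^0+\xi G^1P$. Given $G^1P$, the vector $Wy$ is normal with mean $W^1y$ and covariance $\xi^2d(y)^2I$.

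Take an $\eta\sqrt n$-net of the ball of radius $D\sqrt n$ in $H$. It shows that, for $L\ge\eta$, the points of $Z_D$ with $d(y)\le L$ lie in $e^{C\eta^2n\log n}$ balls of radius $2L\sqrt n$. We distinguish three ranges.

(a) *$d(y)\le\eta$.* Two integer points in a ball of radius $2\eta\sqrt n$ have $\ell_1$-distance at most $16\eta^2n$. Such a ball therefore holds at most $(2p+1)^{16\eta^2n}$ integer points. So this range contains at most $e^{C\eta^2n\log n}$ points.

(b) *$\eta<d(y)\le\eta^{20\kappa}R$.* If $y\in K(s,t)$, then $Wy$ lies in a fixed $\ell_1$-ball of volume at most $(CR/(\eta M))^m$. This has conditional probability at most $\big(CR/(\eta^9d(y)M)\big)^m$.

By (3.1), the points with $d(y)\le1$ contribute at most $C^n\eta^m\le1$. For $1\le L\le2\eta^{20\kappa}R$, the points with $L/2<d(y)\le L$ contribute at most
$$C^nL^p\Big(\frac R{\eta^9LM}\Big)^m\le C^n(L/R)^{p-m}\eta^{-9m}\le C^n\eta^{10n-9m}\le1.$$
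Only $O(\log n)$ values of $L$ are needed.

(c) *$d(y)>\eta^{20\kappa}R$.* Now $\sigma:=\xi d(y)$ lies in $[\eta^{-2},\xi D]$. Split this interval into $O(n\log n)$ classes $[\sigma_0,(1+1/n)\sigma_0]$. For one class put $\sigma_1:=(1+1/n)\sqrt{1+\eta^2}\,\sigma_0$.

Let $g_\sigma$ be the density of $N(0,\sigma^2I_m)$. The inequality $\|w+w'\|^2\le(1+\eta^2)(\|w\|^2+\eta^{-2}\|w'\|^2)$ gives
$$g_\sigma(w)\le e^{C\eta^2n}g_{\sigma_1}(w+w')\qquad\text{for }\|w'\|\le C\sqrt n.$$
The term of $y$ in (3.2) equals $\int 1_{\{qy+\varphi(u)\le t\}}\,g_\sigma(s-u-W^1y)\,du$. We replace $y$ by $x\in y+[0,1)^p$ and integrate over $x$. The class then contributes at most
$$e^{C\eta^2n}\int g_{\sigma_1}(b)\operatorname{vol}\big(K_{W^1}(s-b,t+\kappa n)\cap[0,2D]^p\big)\,db.$$

For $\|b\|\le\xi D\sqrt n\log n$, the volume is at most $e^{\eta^2n}\Lambda$ by Lemma 3.2. The remaining $b$ add at most $e^{-cn\log^2n}(2D)^p\le1$ to the integral. This proves (3.2).

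*Step 2: a high moment.* Let $N_D(s,t):=\#(K(s,t)\cap Z_D)$. For $y^1,\dots,y^k\in Z_D$, let $P_i$ project onto the span of $y^1,\dots,y^i$, and let
$$E_i:=\{y^1,\dots,y^i\in K(s,t),\ \|G^1P_i\|\le3\}.$$
The event $E_{i-1}$ contains $E_i$ and is determined by $G^1P_{i-1}$. Summing (3.2) successively over $y^k,\dots,y^1$ gives
$$\mathbb E\big[N_D(s,t)^k\,1_{\{\|G^1\|\le3\}}\big]\le\big(e^{C\eta^2n\log n}\Lambda\big)^k.$$
On the event $\|G^1\|\le3$, the matrix $W$ is admissible in the infimum defining $\Lambda$. By Markov's inequality, the probability that $\|G^1\|\le3$ and
$$N_D(s,t)>e^{\eta n/2}\max\{1,V(s,t+\eta nR/2)\}$$
is at most $e^{-\eta^3n^2/4}$.

*Step 3: all $s$ and $t$.* If $K(s,t)\ne\emptyset$, then $t\ge0$ and $\|s\|\le Ct$. Rounding $s$ to the grid $(\kappa Mm)^{-1}\mathbb Z^m$ changes every objective value by at most one. A union bound over $e^{Cn\log n}$ grid points and integer levels therefore shows that, with high probability,
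$$N_D(s,t)\le e^{\eta n/2}\max\{1,V(s,t+\eta nR)\}\qquad\text{for all }s\text{ and }t\le nR/\eta. \tag{3.3}$$

An integer point $y\in K(s,t)$ has $\|y\|_1\le nR/\eta$, so at most $\eta^2n$ of its coordinates exceed $D$. Let $y'$ keep only those coordinates. There are at most $e^{C\eta^2n\log n}$ possibilities for $y'$, and $y-y'\in K(s-Wy',t-qy')\cap Z_D$. Apply (3.3) and (2.5) for each $y'$. ∎

## 4. An upper bound on the value function

Proposition 3.3 implies that the integer translates of a sublevel set slightly above level $\bar v(s)$ cover at least a subexponential fraction of space. In section 4.1 we enlarge the set slightly, so that almost all of space is covered. In section 4.2 we use a few reserved columns to reach every right-hand side. Throughout this section $p=n-\lceil\varepsilon^2n\rceil$.

### 4.1. Covering most of the torus

We use Gaussian smoothing modulo a lattice, as in [13]. For $\nu\in\mathbb R^p$ define
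$$\|\nu\|_*^2:=\nu^T(I+M^2\bar W^T\bar W)^{-1}\nu=\min_{\lambda\in\mathbb R^m}\big\{\|\nu-\bar W^T\lambda\|^2+\|\lambda\|^2/M^2\big\}.$$
The next proof is a net argument of the kind used in Littlewood–Offord theory.

**Lemma 4.1.** *Let $\zeta:=\varepsilon^{4\kappa}$. With high probability, $\|\nu\|_*\ge\zeta\min\{\|\nu\|,\sqrt n/R\}$ for all $\nu\in\mathbb Z^p$.*

*Proof.* Fix $\nu\ne0$ and let $r$ be the claimed lower bound. Suppose that $\bar W$ is regular and $\|\nu\|_*<r$. Then some $\lambda$ satisfies $\|\nu-\bar W^T\lambda\|<r$ and $\|\lambda\|<Mr$.

Lemma 3.1(i) gives $c\|\lambda\|\le\|\bar W^T\lambda\|\le C\|\lambda\|$. So $\lambda$ lies in the shell $c\|\nu\|\le\|\lambda\|\le C\|\nu\|$, and $\|\nu\|\le C\zeta M\sqrt n/R$.

The shell has an $r$-net of size $(C\|\nu\|/r)^m$, and one net point $\lambda'$ satisfies $\|\nu-\bar W^T\lambda'\|\le Cr$. For fixed $\lambda'$, the vector $\bar W^T\lambda'$ is normal with covariance $\tau^2\|\lambda'\|^2I/n$. This event therefore has probability at most $(Cr/(\tau\|\nu\|))^p$. Hence $\bar W$ is regular and $\nu$ violates the claim with probability at most $(C/\varepsilon)^n(r/\|\nu\|)^{p-m}$.

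The vectors with $\|\nu\|\le\sqrt n$ contribute at most $(C/\varepsilon)^n\zeta^{p-m}\le(C\varepsilon)^n$. For $1\le L\le M/R$, those with $L/2<\|\nu\|/\sqrt n\le L$ contribute at most
$$(C/\varepsilon)^nL^p\Big(\frac\zeta{RL}\Big)^{p-m}\le(C/\varepsilon)^n\zeta^{p-m}M^mR^{-p}\le(C\varepsilon)^n.$$
Sum over $O(\log n)$ values of $L$. ∎

Let $\mathcal E:=\{x\in\mathbb R^p:\|x\|_\infty\le\varepsilon R,\ \|\bar Wx\|_\infty\le\varepsilon R/M\}$.

**Lemma 4.2.** *With high probability, for every $s$ with $\bar v(s)\le nR/\varepsilon^2$, the set*
$$\bar K(s,\bar v(s)+\varepsilon nR)+\mathcal E+\mathbb Z^p$$
*covers all of the torus $\mathbb R^p/\mathbb Z^p$ except a set of measure at most $\exp(-\varepsilon^{-3})$.*

*Proof.* Assume the conclusions of Proposition 3.3 and Lemma 4.1. Let $t:=\bar v(s)+\varepsilon nR$, and let $X$ be uniform on $\bar K(s,t)$. By (2.4), Proposition 3.3, (2.5), and (2.2), the density of $X$ modulo $\mathbb Z^p$ is at most
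$$e^{\eta n}\,\frac{\bar V(s,t+\eta nR)}{\bar V(s,t)}\le e^{2\eta n/\varepsilon}.$$
By Parseval's identity, the squared moduli of its Fourier coefficients sum to at most $e^{2\eta n/\varepsilon}$. Each modulus is also at most one.

Put $a:=\varepsilon^3R$. Let $X'$ be independent of $X$ and centered normal with covariance $a^2(I+M^2\bar W^T\bar W)^{-1}$. Its Fourier coefficients are $\exp(-2\pi^2a^2\|\nu\|_*^2)$.

Let $h$ be the density of $X+X'$ on the torus. Splitting the frequencies at $\|\nu\|=\sqrt n/R$ gives
$$\|h-1\|_{L^2}^2\le\sum_{\nu\ne0}e^{-a^2\zeta^2\|\nu\|^2}+\exp\big(2\eta n/\varepsilon-\varepsilon^6\zeta^2n\big)\le7n\exp(-\varepsilon^{-4}).$$
Here we used $a^2\zeta^2\ge\varepsilon^{-4}$, $\ \eta/\varepsilon\le\varepsilon^7\zeta^2$, and $\varepsilon^6\zeta^2n\ge2\varepsilon^{-4}$.

The coordinates of $X'$ and of $M\bar WX'$ have variance at most $a^2$. Thus $\mathbb P\{X'\notin\mathcal E\}\le4n\exp(-\varepsilon^{-4}/2)$. The point $X+X'$ can fall in the uncovered set only if $X'\notin\mathcal E$. The measure of that set is therefore at most $\mathbb P\{X'\notin\mathcal E\}+\|h-1\|_{L^2}\le\exp(-\varepsilon^{-3})$. ∎

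### 4.2. Covering every right-hand side

The idea of completing an almost-covering with a few extra generators is due to Rogers [15].

**Theorem 4.3.** *Assume (A1)–(A3). With high probability, $v(s)\le(1+C\varepsilon)\tilde v(s)$ for every $s\in\mathbb R^m$.*

*Proof.* Let $J:=\{p+1,\dots,n\}$. Condition on a regular $\bar W$ that satisfies the conclusion of Lemma 4.2.

*Step 1.* We show that, with high probability,
$$v(s)\le\bar v(s)+C\varepsilon nR\qquad\text{whenever }\bar v(s)\le2nR/\varepsilon. \tag{4.1}$$

Fix $s$ with $\bar v(s)\le3nR/\varepsilon$, fix $j\in J$, and put $L:=\lceil\varepsilon^{-4}\sqrt n\rceil$. We have $L\tau/\sqrt n\ge\varepsilon^{-2}\|\bar W\|$. So we may realize the random part of $LW_j$ as
$$L\tau G_j=\bar WX+Z,$$
where $X\sim N(0,\varepsilon^{-4}I_p)$, and $Z$ is an independent centered normal vector with covariance at most $\varepsilon^{-8}I_m$. The Fourier series of $X$ modulo $\mathbb Z^p$ shows that its density is at most $2$.

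Let $y^0:=\lceil2\varepsilon R\rceil\mathbf 1$ and $s':=s-LA_j-Z-\bar Wy^0$. If $\|Z\|\le\varepsilon R\sqrt n$, then Lemma 3.1(i) gives $\bar v(s')\le\bar v(s)+C\varepsilon nR$. We apply Lemma 4.2 to $s'$, conditionally on $Z$, and add the normal tail bounds. With probability at least $1-3\exp(-\varepsilon^{-3})$ we have $\|Z\|\le\varepsilon R\sqrt n$, $\ \|X\|_\infty\le\varepsilon R$, and
$$x+x'-X\in\mathbb Z^p\quad\text{for some }x\in\bar K(s',\bar v(s')+\varepsilon nR)\text{ and }x'\in\mathcal E.$$

In that case $y:=y^0+x+x'-X$ is a nonnegative integer vector, and
$$s-LW_j-\bar Wy=s'-\bar Wx-\bar Wx'.$$
Hence $y$, together with $L$ units of column $j$, costs at most $\bar v(s)+C\varepsilon nR$.

Given $\bar W$, the existence of such a solution depends on column $j$ only. So all $j\in J$ fail with probability at most
$$\big(3\exp(-\varepsilon^{-3})\big)^{\varepsilon^2n}\le e^{-n/(2\varepsilon)}.$$
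A union bound over $e^{Cn\log n}$ grid points, as in the proof of Proposition 3.3, gives (4.1). From now on assume (4.1) and that $W$ is regular.

*Step 2.* Suppose that $t:=\tilde v(s)\le nR/\varepsilon$. Since $V(s,t)\ge1$, Fubini's theorem gives $x_J\in[0,t]^J$ with
$$\bar V(s-W_Jx_J,\,t-q_Jx_J)\ge t^{-|J|}\ge(1-\varepsilon)^p.$$
By (2.1), $\bar v(s-W_Jx_J)\le t-q_Jx_J+\varepsilon\bar\rho$. For $y_J:=\lfloor x_J\rfloor$, Lemma 3.1 then gives $\bar v(s-W_Jy_J)\le t-q_Jy_J+C\varepsilon nR$. By (4.1) and Lemma 3.1(iii),
$$v(s)\le q_Jy_J+v(s-W_Jy_J)\le t+C\varepsilon nR\le(1+C\varepsilon)t.$$

*Step 3.* Suppose that $\tilde v(s)>nR/\varepsilon$. Let $x$ be optimal for $v_{LP}(s)$, and put $b:=W(x-\lfloor x\rfloor)$. Then $\tilde v(b)\le\kappa n+\rho\le CnR$, so Step 2 gives $v(b)\le CnR$. Therefore
$$v(s)\le q\lfloor x\rfloor+\varphi(s-Wx)+v(b)\le v_{LP}(s)+CnR\le(1+C\varepsilon)\tilde v(s).\qquad∎$$

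## 5. Error bound for the convex approximation $\tilde Q$

The reverse of Theorem 4.3 fails pointwise, since $v(0)=0<\rho$. We first show that it fails only on an exponentially small part of each small cube. We then show that a density of moderate total variation cannot concentrate on that part.

**Lemma 5.1.** *Let $W$ be regular and satisfy the conclusion of Proposition 3.3 with $p=n$. Let $\varepsilon\le\delta\le1$, and let $S$ be an axis-parallel cube of side $\ell:=12\kappa R/(\delta M)$ with $\inf_S\tilde v\le nR/\delta$. Put $t_S:=\inf_S\tilde v-2\eta nR$. Then $\tilde v\le t_S+3\eta nR$ on $S$, and for $0<\alpha\le1$,*
$$\operatorname{vol}\{s\in S:v(s)\le(1-\alpha)t_S\}\le e^{\eta n-c\alpha m}\ell^m.$$

*Proof.* Let $h:=\alpha t_S/(\kappa Mm)\le\alpha R/(\delta M)$ and $S^+:=S+[-h,h]^m$. By (3.1) and Lemma 3.1(i), $\tilde v$ varies on $S^+$ by at most $Cn<\eta nR$. This proves the first claim. It also gives $V(s,t_S+\eta nR)<1$ on $S^+$, so $N(s,t_S)\le e^{\eta n}$ there.

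For $y\in\mathbb Z^n_+$ let $F_y:=\{s\in S:y\in K(s,(1-\alpha)t_S)\}$. Every $s\in F_y+[-h,h]^m$ lies in $S^+$ and satisfies $y\in K(s,t_S)$. Hence
$$\sum_y\operatorname{vol}\big(F_y+[-h,h]^m\big)\le e^{\eta n}(\ell+2h)^m\le e^{\eta n}\Big(1+\frac\alpha{6\kappa}\Big)^m\ell^m.$$

The set $F_y$ lies in an $\ell_1$-ball of radius $t_S/M$, so $(\operatorname{vol}F_y)^{1/m}\le6t_S/(Mm)$. The Brunn–Minkowski inequality therefore gives
$$\operatorname{vol}\big(F_y+[-h,h]^m\big)\ge\Big(1+\frac\alpha{3\kappa}\Big)^m\operatorname{vol}F_y.$$
The set in the lemma is the union of the $F_y$, and the bound follows. ∎

**Lemma 5.2.** *Partition $\mathbb R^m$ by a grid of cubes $S$ of side $\ell$, and let $f_S$ be the average of $f$ on $S$. Then*
$$\sum_S\int_Sf\log(f/f_S)\le\ell\,\theta(f).$$

*Proof.* Let $g\ge0$ have average $g_I>0$ on an interval $I$ of length $\ell$. Then
$$\int_Ig\log(g/g_I)\le\int_I\frac g{g_I}\,(g-g_I)\le\ell\,|\Delta|g(I).$$

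Write $\operatorname{Ent}f:=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. For a product measure, entropy is subadditive: $\operatorname{Ent}f\le\sum_i\mathbb E[\operatorname{Ent}_if]$, where $\operatorname{Ent}_i$ acts on coordinate $i$ only [5, Chapter 4]. Apply this to the uniform measure on each cube and sum. The left side of the claim is then at most
$$\ell\sum_i\int|\Delta|f(\cdot,x_{-i})\,dx_{-i}=\ell\,\theta(f).$$
For unbounded $f$, truncate first and use Fatou's lemma. ∎

We can now prove the main result. Recall that $R/M=M^{m/n-1}$.

**Theorem 5.3.** *Assume (A1)–(A3). With high probability $W$ has the following property. For every random vector $\omega$ with finite first moment and density $f$, and for every $z\in\mathbb R^m$,*
$$-C\bigg(n^{-\gamma}+\Big(\frac RM\cdot\frac{\theta(f)}m\Big)^{1/3}\bigg)\tilde Q(z)\ \le\ Q(z)-\tilde Q(z)\ \le\ Cn^{-\gamma}\,\tilde Q(z).$$

*Proof.* The upper bound follows from Theorem 4.3.

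For the lower bound, assume that $W$ is as in Lemma 5.1. We may take $z=0$, since $\theta$ is translation invariant. Put $\vartheta:=R\,\theta(f)/(Mm)$. If $\vartheta>1$, the claim follows from $Q\ge0$. Otherwise let $\delta:=\max\{\varepsilon,\vartheta^{1/3}\}$, and partition $\mathbb R^m$ into cubes of side $\ell=12\kappa R/(\delta M)$.

On a cube with $\inf_S\tilde v>nR/\delta$ we have $\tilde v-v\le\tilde v-v_{LP}\le\rho\le C\delta\tilde v$.

On any other cube put $d(s):=\max\{0,1-v(s)/t_S\}$. By Lemma 5.1,
$$\tilde v-v\le3\eta nR+(nR/\delta)\,d\qquad\text{on }S.$$
Integrating the tail bound of that lemma shows that $e^{cmd}$ has average at most $2e^{\eta n}$ on $S$, for a suitable $c$. Gibbs' variational inequality, $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^g$, now gives
$$cm\int_Sd(s)f(s)\,ds\le\int_Sf\log(f/f_S)+(\eta n+1)\int_Sf.$$

Sum over all cubes and use Lemma 5.2. This yields
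$$\tilde Q(0)-Q(0)\le C\delta\,\tilde Q(0)+\frac{CnR}\delta\Big(\eta+\frac{\ell\,\theta(f)}m\Big).$$
Since $\tilde Q(0)\ge cnR$, the right side is at most $C(\delta+\eta/\delta+\vartheta/\delta^2)\tilde Q(0)\le C\delta\,\tilde Q(0)$. ∎

The scale $R/M$ cannot be lowered by any choice of convex approximation.

**Proposition 5.4.** *Assume (A1)–(A3), and let $W$ be regular. Suppose that $\mathbb E\|\omega-\mu\|_1\le\alpha mR/M$ for some $\mu\in\mathbb R^m$ and $\alpha>0$. If $g$ is convex and $g\le Q\le Fg$ for a constant $F\ge1$, then $F\ge c/(\alpha+1/R)$.*

*Proof.* For $y\in\{0,1\}^n$, using $y$ as the recourse action gives $Q(\mu-Wy)\le\kappa n(1+\alpha R)$. By convexity, the same bound holds for $g(\mu-WU)$ for all $U\in[0,1]^n$.

Now let $U$ be uniform. Apply Proposition 2.4 with $s=\omega-\mu+W\mathbf 1$ and with $\mathbf 1-U$ in place of $U$. Together with Lemma 3.1(iii), it gives $\mathbb E[Q(\mu-WU)]\ge cnR$. Hence $cnR\le F\kappa n(1+\alpha R)$. ∎

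**Example 5.5.** Let $\omega\sim N(\mu,\sigma^2I)$. Then $\theta(f)/m=\sigma^{-1}\sqrt{2/\pi}$ and $\mathbb E\|\omega-\mu\|_1\le\sigma m$. Under (A1)–(A3), the following holds with high probability as $n\to\infty$.

- If $\sigma M/R\to\infty$, then $Q/\tilde Q\to1$ uniformly in $z$.
- If $\sigma M/R\to0$, then no convex function is within a bounded factor of $Q$.

**Example 5.6.** Let $n=4m$, let the integer columns have independent standard normal entries, and let $q=\mathbf 1$ and $\varphi=\|\cdot\|_1$. Dividing the rows by $\sqrt n$ gives $M=\sqrt n$ and $W=A+\tau G$, where $A$ is an independent copy of $\sqrt{1-\tau^2}\,G$.

To verify (A3) we use Gordon's inequality [11]. For a standard normal matrix $H$ with $m$ rows, a standard normal vector $g$, and a closed set $\mathcal S$ of unit vectors, it states that
$$\mathbb E\min_{\|\lambda\|=1}\max_{x\in\mathcal S}\lambda^THx\ \ge\ \mathbb E\max_{x\in\mathcal S}g^Tx-\sqrt m.$$
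For the nonnegative unit vectors of $\mathbb R^{3m}$, the right side is $(\sqrt{3/2}-1-o(1))\sqrt m$. Gaussian concentration and separation then give (A3) with high probability, for an absolute constant $\kappa$ and $\tau=1/(6\kappa)$.

So the results apply to unit-size data. In the original units the threshold is $\sigma\asymp n^{1/8}$, whereas each row of the recourse matrix has length about $\sqrt n$.

Our last result shows that the Gomory relaxations can miss almost all of $Q$.

**Proposition 5.7.** *Let $n=4m$, $A=[I,-I,I,-I]$, $q=\mathbf 1$, $\varphi=n\|\cdot\|_1$, $\kappa=4$, and $\tau=\varepsilon$. Let $\omega$ be standard normal. With high probability, $\tilde Q(0)/Q(0)=1+o(1)$, whereas $\hat Q(0)/Q(0)=o(1)$.*

*Proof.* Assumptions (A1)–(A3) hold with $M=n$. Theorem 5.3 gives the first claim, and also $Q(0)\ge cnR$. Since $\mathbb E[v_{LP}(\omega)]\le Cn$, it suffices to prove that
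$$\sup\psi_B\le C\varepsilon^{1/32}nR\qquad\text{for every dual feasible basis }B. \tag{5.1}$$

Assume $\|G\|\le3$ and write $\lambda=\lambda_B$. Lemma 3.1(i) gives $\|\lambda\|\le C\sqrt n<M$, so $B$ consists of integer columns. Hence there is a set $\mathcal I$ of at least $m/4$ rows $i$, each with a basic column $\chi_ie_i+\varepsilon G_j$, where $\chi_i=\pm1$. These columns have reduced cost zero, so $\sum_{i\in\mathcal I}\chi_i\lambda_i\ge|\mathcal I|-C\varepsilon n$.

Let $L:=\varepsilon^{-1/2}$ and $s:=LR\sum_{i\in\mathcal I}\chi_ie_i$, and take $a\in[\varepsilon LR,R]$. Consider all pairs $(x'+x'',u)$ of the following form. The vector $x'\ge0$ splits the amount $LR$ between the two columns $\chi_ie_i$ of $A$, for each $i\in\mathcal I$. The other parts range over $x''\in[0,a]^n$ and $u\in[0,a/M]^m$.

These pairs lie in $Y(s,\,LR|\mathcal I|+Can,\,Ca\sqrt n)$ and have volume at least $L^{n/16}a^n(a/M)^m$. By Lemma 3.1(ii),
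$$V(s,\,LR|\mathcal I|+Can)\ge C^{-n}L^{n/16}(a/R)^n.$$
This is at least one for $a=C\varepsilon^{1/32}R$. Hence $\tilde v(s)-\lambda s\le C\varepsilon^{1/32}nR$.

By Lemma 2.2, the same bound holds at every point $s'$ of the cell $s+B[0,1]^m$. On this cell $\tilde v\le CLnR$, so Theorem 4.3 gives
$$\psi_B(s')\le v(s')-\lambda s'\le C\varepsilon^{1/32}nR.$$
Periodicity of $\psi_B$ now gives (5.1). ∎

The generalized $\alpha$-approximations of [18] replace $\Gamma_B$ by a value of $\psi_B$. By (5.1), they fail in this example as well.

**Remark 5.8.** Real entries are not essential to Theorems 4.3 and 5.3. Rounding each entry of $W$ by at most $1/(\kappa Mmn)$ changes every objective value by a factor between $1-1/n$ and $1+1/n$. The same then holds for $v$ and $\tilde v$. Both theorems therefore also hold for the rounded matrix, whose entries can be taken rational with $O(\log n)$ bits.

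## 6. Discussion

Under (A1)–(A3), the value function of a typical model is, to first order, the convex function $\tilde v$ interrupted by rare and narrow dips. The right-hand side needs only enough dispersion to blur these dips, whose width per coordinate is of order $R/M$. It does not need to average over the periods of the Gomory relaxations.

If first-stage costs are nonnegative, a uniform relative error $\delta<1$ implies that a minimizer of the approximating model is optimal up to a factor $(1+\delta)/(1-\delta)$. Evaluating $\tilde v$ requires no integer program and no list of bases. By (2.1), knowing $V$ within a factor of two locates $\tilde v$ within $\rho/n$, and volumes of convex bodies can be estimated in randomized polynomial time [9]. Our proof gives no efficient way to find the second-stage solutions themselves.

The results are asymptotic. The exponent $\gamma$ is very small, and we have not tried to optimize it or the exponent $1/3$. The bound is relative, so it adds nothing where $\tilde v$ exceeds $n^\gamma\rho$, since there the LP-relaxation is already as accurate. Assumption (A1) excludes free slack variables, and the model has no upper bounds on the integer variables. For inequality constraints and for binary recourse, the question remains open.

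## References

[1] I. Aliev, M. Henk, and T. Oertel, *Integrality gaps of integer knapsack problems*, arXiv:1611.03768, 2016.

[2] D. J. Altschuler, R. Ascoli, and W. Perkins, *Satisfiability and freezing in random integer programs*, arXiv:2610.14085, 2026.

[3] A. Barvinok and J. Hartigan, *Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes*, arXiv:0903.5223, 2009.

[4] S. Borst, D. Dadush, and D. Mikulincer, *Integrality gaps for random integer programs via discrepancy*, arXiv:2203.11863, 2022.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] K. Chandrasekaran and S. Vempala, *Integer feasibility of random polytopes*, arXiv:1111.4649, 2011.

[7] S. S. Dey, M. Molinaro, and J. Xu, *Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs*, arXiv:2604.23383, 2026.

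[8] M. E. Dyer and A. M. Frieze, *Probabilistic analysis of the multidimensional knapsack problem*, Math. Oper. Res., 14 (1989), pp. 162–176.

[9] M. Dyer, A. Frieze, and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, J. ACM, 38 (1991), pp. 1–17.

[10] R. E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra Appl., 2 (1969), pp. 451–558.

[11] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[12] A. Kryeziu, *Residual centering and error bounds for convex approximation of mixed-integer recourse*, arXiv:2608.00245, 2026.

[13] D. Micciancio and O. Regev, *Worst-case to average-case reductions based on Gaussian measures*, SIAM J. Comput., 37 (2007), pp. 267–302.

[14] O. Ordentlich, O. Regev, and B. Weiss, *Bounds on the density of smooth lattice coverings*, arXiv:2311.04644, 2023.

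[15] C. A. Rogers, *Lattice coverings of space*, Mathematika, 6 (1959), pp. 33–39.

[16] W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld, *A convex approximation for two-stage mixed-integer recourse models with a uniform error bound*, SIAM J. Optim., 26 (2016), pp. 426–447.

[17] E. R. van Beesten and W. Romeijnders, *Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector*, Oper. Res. Lett., 50 (2022), pp. 541–547.

[18] N. van der Laan and W. Romeijnders, *A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models*, Math. Program., 190 (2021), pp. 761–794.
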